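# Policy-Regret Minimization in Coverable Markov Games against Opponents That Remember Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy regret in Markov games with large state spaces when the opponent reacts to the last $m$ moves actually played. Existing guarantees concern opponents that read the learner's policy, and require a small Eluder dimension over the whole state space. We show that, for opponents that remember play and dynamics with pushforward coverability $C$, the Eluder dimension on $\tilde{\mathcal O}(mC)$ states suffices. This *local* dimension is polynomial for adaptive play with a fixed sample size, and for smooth fictitious play and attention with bounded scores, however these rules depend on the state.

Given finite realizable model classes and a bound on the cost of recovering from a bad history, batched optimism attains $\tilde{\mathcal O}(\sqrt T)$ regret relative to the best adaptive strategy. No opponent model is needed if the coverable dynamics are episodic, known and unaffected by the opponent, and the opponent combines a fixed number of remembered states and learner actions at a time. Policy regret for a finite policy class $\Pi$ is then $\tilde{\mathcal O}(\sqrt{T\log|\Pi|})$ for stationary opponents and $\tilde{\mathcal O}(T^{2/3}\log^{1/3}|\Pi|)$ for non-stationary ones. In contrast, the same response rules can force linear regret when the opponent applies them to the learner's policy.

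## 1. Introduction

A learning agent deployed among people or other programs is watched by them. Customers remember recent prices, and card players remember how recent hands were bet. Multi-agent reinforcement learning models such interactions as Markov games. External regret is a poor yardstick here, because it holds the opponent's behavior fixed while varying the learner's. *Policy regret* (Arora et al., 2012) instead evaluates each alternative under the reactions it would have provoked.

Nguyen-Tang & Arora (2024) brought policy regret to tabular Markov games. They showed that a stationary opponent with memory one can force regret of order $\min\{T,|\Pi|\}$ for a policy class $\Pi$. Nguyen-Tang & Arora (2025) then treated large state spaces, and Arora (2026) treated partial observability. Both give $\tilde{\mathcal O}(\sqrt T)$ bounds by fitting an opponent model, under Lipschitz and Eluder conditions.

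These results have two limitations. First, Eluder dimension is exponential already for small neural networks (Dong et al., 2021). Second, the opponent reacts to the learner's *policies*, including their behavior at states that were never visited. In the original definition of policy regret, and in repeated games (Liu et al., 2026), it reacts to what was *played*.

An opponent of the latter kind turns the game into a Markov decision process (MDP) on histories, but generic bounds for this MDP are of little help. Those based on Eluder dimension (He et al., 2024) inherit the first limitation. The coverability coefficient (Xie et al., 2023) is at least $A^m$ for a learner with $A$ actions, even with one state. This leads to our question:

**Can we learn against an opponent with long memory without restricting how it depends on the state?**

We give a positive answer for games with coverable dynamics (Assumption 3.1), which include tabular, linear and low-rank games. Specifically,

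- We introduce the *local Eluder dimension*, the Eluder dimension of a class restricted to a small pool of states. It is polynomial for standard behavioral rules with a fixed sample size or bounded scores (Lemma 5.1).
- For stationary opponents, finite realizable classes and recovery cost $L$, we prove a $\sqrt T$ bound governed by this dimension (Theorem 1). It needs no Lipschitz condition, and its benchmark is the best adaptive strategy.
- For known episodic dynamics that the opponent cannot influence, we remove the opponent model altogether (Theorem 2). The opponent may use any rule of order $k$ (Definition 1) in the past states and learner actions. Its own actions may be hidden, and its rule may change over time at the price of a $T^{2/3}$ rate.
- We show that the factor $\binom mk$ in these bounds is necessary, and that no such bounds hold for opponents that read the policy (Theorem 3).

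Table 1 summarizes the results. Our information model differs from that of Nguyen-Tang & Arora (2025), and Theorem 3 shows that this difference is essential.

| | Nguyen-Tang & Arora (2025) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| **Opponent reacts to** | Policies | Play | States and learner actions |
| **Opponent behavior** | Stationary, Lipschitz | Stationary | May be non-stationary |
| **Opponent class** | Realizable, Eluder | Finite, realizable, locally Eluder | All rules of order $k$ |
| **Game** | Bellman complete, Eluder | Finite model class, coverable, recoverable | Known episodic dynamics, coverable, learner-controlled |
| **Benchmark** | Best fixed policy | Best adaptive strategy | Best fixed policy |
| **Rate** | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ ($T^{2/3}$ if non-stationary) |

*Table 1.* Assumptions and guarantees.

### 1.1. Technical Contribution

An Eluder argument bounds how often a model can fit past inputs and still fail on a new one. In a large game the inputs involve fresh states at every step, so the argument seems to need control over the whole state space.

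However, expected regret and expected past error depend only on the *marginal* laws of the opponent's inputs. We may therefore couple the inputs from different times however we like. We couple them so that all $T$ of them use the same few states, apply the Eluder argument there, and take expectations (Lemma 5.2). This one inequality yields all our upper bounds.

Several ingredients are borrowed. Xu & Zeevi (2020) replay past policies on a common context in contextual bandits. Haghtalab et al. (2021) use rejection-sampling pools, one per round, in smoothed online learning. Sharing a pool is correlated sampling (Holenstein, 2007). The counting step is from Russo & Van Roy (2013), and the form of our inequality follows Dann et al. (2021). Our contribution is to pool whole windows of controlled, dependent play, and to derive the consequences for policy regret.

## 2. Problem Setup and Preliminaries

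The game has finite state and action spaces $\mathscr S,\mathscr A,\mathscr B$, with $A=|\mathscr A|$ and $B=|\mathscr B|$. None of our upper bounds depends on $|\mathscr S|$. A *move* is a triple $x=(s,a,b)$. It earns the learner $r(x)\in[0,1]$ and leads to a state drawn from $\mathbb P(\cdot|x)$.

We number steps $t=1,\dots,T$ consecutively across episodes. The game is *episodic* with horizon $H$ if each state records its position in the episode, step 1 begins an episode, and every episode starts from the same initial distribution.

**Interaction Protocol.** Fix known dummy moves $x_{1-m},\dots,x_0$. At step $t$, the state $s_t\sim\mathbb P(\cdot|x_{t-1})$ is revealed. The learner picks $a_t$, and the opponent simultaneously draws $b_t\sim\mu_t(\cdot|w_t)$, where
$$w_t=(x_{t-m},\dots,x_{t-1},s_t)$$
is its *view*. We call $y_t=(x_{t-m},\dots,x_t)$ the *window*. The rules $\mu_t$ are fixed in advance, and the opponent is *stationary* if they all equal one rule $\mu$. Remembering the current episode and $m_0$ earlier ones corresponds to $m\le(m_0+1)H$.

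**Policy regret minimization.** Let $\mathcal V(\sigma)$ be the expected total reward of a strategy $\sigma$, with the opponent reacting to the play that $\sigma$ produces. For a finite class $\Pi$ of possibly stochastic Markov policies, define
$$\mathrm{PR}(T)=\max_{\pi\in\Pi}\mathcal V(\pi)-\mathcal V(\text{learner}).$$
The *complete* policy regret $\mathrm{CPR}(T)$ (Malik et al., 2022) takes the maximum over all history-dependent strategies. Thus $\mathrm{PR}(T)\le\mathrm{CPR}(T)$.

**Value Functions.** A model $M=(\mathbb P,\mu)$ defines an MDP on views. We write $V_i^M(w)$ for its optimal $i$-step value from $w$.

**Additional Notation.** Throughout, $m\ge1$, $T\ge3$ and $J=\lceil\log_2T\rceil$. We write $P(f)=\mathbb E_{y\sim P}f(y)$, and TV for total variation distance. The remembered moves in a generic view are $x^1,\dots,x^m$, and $x^I=(x^i)_{i\in I}$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors whose degree may depend on $k$.

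## 3. Problems with Large State Spaces

### 3.1. Conditions on the Game

Our structural assumption is pushforward coverability (see Amortila et al., 2024).

**Assumption 3.1** (Coverable dynamics). *There is a distribution $\rho$ with $\mathbb P(s'|x)\le C\rho(s')$ for all $x,s'$.*

**Lemma 3.1.** *If the matrix $\mathbb P$ has rank $d$, then Assumption 3.1 holds with $C=d$.*

An episodic linear Markov game of dimension $d$ therefore has $C\le dH$, whether or not its features are known. Independent, identically distributed states give $C=1$.

Bounded memory of play does not by itself make mistakes reversible. An opponent with $m=1$ can punish forever by repeating its own last action. Theorem 1 excludes this through the usual span condition (Bartlett & Tewari, 2009).

**Assumption 3.2** (Recoverability). *For a known $L\ge1$, the true model $M$ is $L$-recoverable: $V_i^M(w)-V_i^M(w')\le L$ for all $i\le T$ and all views $w,w'$.*

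**Lemma 3.2.** *Let the game be episodic and let $c(s)$ be a feature of the state. Suppose that the law of $c(s')$ under $\mathbb P(\cdot|s,a,b)$ depends only on $c(s)$, $a$ and the position of $s$. Suppose also that $\mu$ depends on moves of earlier episodes only through $(c(s),a)$. Then $(\mathbb P,\mu)$ is $(m+2H)$-recoverable.*

With constant $c$, this covers any episodic game whose opponent sees the current episode and recalls the learner's earlier actions. If transitions ignore $b$, one can take $c(s)=s$.

### 3.2. Opponent Function Approximation

**Definition 1** (Order). *For $1\le k\le m$, a function $F$ of the view has order $k$ if*
$$F(w)=\sum_{I\subseteq[m],\,|I|=k}F_I(s,x^I)$$
*for some functions $F_I$.*

Order restricts how remembered moves are combined. The components $F_I$ are arbitrary, as are the functions $g,u,\alpha$ below.

**Example 3.1** (Adaptive play). The opponent privately samples $k$ of its $m$ remembered moves and plays from $g(\cdot|s,x^I)$. This rule has order $k$. Young (1993) takes $g$ to be an exact best response to the sample.

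**Example 3.2** (Logit rules). Here $\mu(b|w)\propto\exp F(w,b)$, where each $F(\cdot,b)$ has order $k$ and values in $[0,R]$. Smooth fictitious play (Fudenberg & Levine, 1995) over a sliding window has $k=1$ and $F=\frac Rm\sum_iu(s,b,x^i)$.

**Example 3.3** (Attention). For weights $\alpha_i\in[1,\kappa]$,
$$\mu(\cdot|w)=\frac{\sum_i\alpha_i(s,x^i)\,g_i(\cdot|s,x^i)}{\sum_i\alpha_i(s,x^i)}.$$
This includes similarity-weighted frequencies (Billot et al., 2005) with bounded weight ratios.

Theorem 1 also uses realizability. The classes may, for instance, consist of neural networks with finite-precision weights.

**Assumption 3.3** (Realizability). *The opponent is stationary and its actions are observed. The learner knows $r$ and finite classes $\mathcal P\ni\mathbb P$ and $\Psi\ni\mu$.*

## 4. Algorithmic Framework

**Learning with a model.** Algorithm 1 is batched optimistic maximum likelihood (Liu et al., 2023).

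---

**Algorithm 1** Batched optimism over views, with batch length $\ell$

1. Let $\mathcal M$ be the set of $L$-recoverable pairs in $\mathcal P\times\Psi$, and let $\beta=\log(|\mathcal P||\Psi|T)$.
2. For each batch $j$, starting at step $t_j$ and of length $\ell_j=\ell$ (the last may be shorter):
   - For $M=(\mathbb P',\mu')\in\mathcal M$, compute $\mathcal L_j(M)=\sum_{t<t_j}\log[\mu'(b_t|w_t)\mathbb P'(s_{t+1}|x_t)]$.
   - Among models with $\mathcal L_j(M)\ge\max_{\mathcal M}\mathcal L_j-\beta$, let $M_j$ maximize $V_{\ell_j}^M(w_{t_j})$.
   - Follow a deterministic optimal $\ell_j$-step plan for $M_j$.

---

**Learning without a model.** Suppose now that the game is episodic, and that $\mathbb P$ is known and ignores $b$. Erase the opponent's actions from all windows. Let $\mathcal G$ be the set of all functions of the window that take values in $[-1,1]$ and have the form
$$f(y)=\sum_{|I|=k}f_I\big(s,a,(s^i,a^i)_{i\in I}\big).$$
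For window laws $P,Q$ and a parameter $\gamma>0$, define
$$\varepsilon_P=\max_{f\in\mathcal G}\{P(f)-\gamma Q(f^2)\},\qquad\omega_P=2\gamma f_P,\tag{1}$$
where $f_P$ attains the maximum. We use $\omega_P$ in place of the importance weight $P/Q$, whose second moment can be exponential in $m$. This is a form of minimax linear estimation (Hirshberg & Wager, 2021). Related weights exploit low-order structure in slate evaluation (Swaminathan et al., 2017) and network experiments (Cortez-Rodriguez et al., 2023).

Let $D'\ge1$ be an integer bound on the local Eluder dimension of $\{|f|:f\in\mathcal G\}$, defined in Section 5.1. Set
$$\bar m=H\lceil m/H\rceil+H,\qquad\Gamma=\log(|\Pi|T),\qquad\Lambda=\bar mD'J\Gamma/T.$$
When $\pi$ is run from the start of an episode, let $P_\pi^u$ be the law of the window at step $u>m$. Let $P_\pi$ be the average of $P_\pi^u$ over $\bar m-H<u\le\bar m$.

---

**Algorithm 2** Elimination, for stationary opponents

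For $\xi=\frac12,\frac14,\dots$, as long as $\xi\ge\Lambda^{1/2}$, set $\gamma=16D'J/\xi$ and do the following.

1. For $t=1,\dots,\gamma$, choose a surviving policy $\pi_t$ and $f_t\in\mathcal G$ to maximize $P_\pi(f)-\sum_{i<t}P_{\pi_i}(f^2)$. Let $Q=\frac1\gamma\sum_tP_{\pi_t}$.
2. Run each $\pi_t$ for $\lceil33\Gamma/\xi\rceil$ consecutive segments of $\bar m$ steps. In each segment, record the window $y$ and reward $r$ at a uniformly random step of its last episode.
3. Let $\hat v(\pi)$ be the average of $\omega_{P_\pi}(y)r$ over these records. Discard survivors with $\hat v(\pi)<\max\hat v-4\xi$.

Afterwards, play any survivor. Stop whenever step $T$ is reached.

---

**Algorithm 3** Exponential weights, for non-stationary opponents

Set $\xi=\Lambda^{1/3}$, $\gamma=D'J/\xi$ and $\ell=\bar m\lceil1/\xi\rceil$. Start with $q$ uniform on $\Pi$. In each batch of $\ell$ steps:

1. Draw a policy from $q$ and run it. Record $(y,r)$ at a uniformly random offset $u\in\{\bar m+1,\dots,\ell\}$.
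2. With $Q=\mathbb E_{\pi\sim q}P_\pi^u$, set $\hat v(\pi)=\omega_{P_\pi^u}(y)r+\varepsilon_{P_\pi^u}$.
3. Update $q(\pi)\propto q(\pi)\exp(\hat v(\pi)/(3\gamma))$.

---

**Comparison with earlier algorithms.** Algorithm 1 shares uniform batching and likelihood-based optimism with BOVL (Nguyen-Tang & Arora, 2025), but it plans over the opponent's memory. Algorithms 2 and 3 follow policy elimination (Dudík et al., 2011) and mini-batched Exp4 (Auer et al., 2002; Arora et al., 2012), with the weights (1). We make no claim of computational efficiency.

## 5. Theoretical Guarantees

### 5.1. Local Eluder Dimension

Set
$$n=\lceil C\log((m+1)T)\rceil.$$
A *pool* is a tuple of $m+1$ sets, each containing at most $n$ states. A window *lies in* the pool if, for each $i$, its $i$-th state belongs to the $i$-th set.

**Definition 2** (Local Eluder dimension). *Let $\mathcal D$ be a class of functions from windows to $[0,1]$. A sequence $(y_t,\delta_t)$ with $\delta_t\in\mathcal D$ is $\epsilon$-eluding if, for every $t$,*
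$$\delta_t(y_t)>\epsilon\quad\text{and}\quad\sum_{i<t}\delta_t(y_i)^2\le\epsilon^2.$$
*The dimension $\dim_n(\mathcal D)$ is the greatest length of such a sequence, over $\epsilon\ge1/(2T)$, whose windows all lie in one pool.*

We define $\dim_n(\Psi)$ as the maximum, over $\mu^*\in\Psi$, of the dimension of the class $\{\mathrm{TV}(\mu'(\cdot|w),\mu^*(\cdot|w)):\mu'\in\Psi\}$. We define $\dim_n(\mathcal P)$ likewise, using the last move of the window.

Dropping the pool restriction gives the ordinary Eluder dimension, which can be as large as $|\mathscr S|$ even for rules that look only at the current state.

**Lemma 5.1.** *Let $d_k=\binom mkn(nAB)^k$. Then $\dim_n(\Psi)$ is*

- *$\tilde{\mathcal O}(d_k)$ for any class of rules of order $k$;*
- *$\tilde{\mathcal O}(B^2e^{2R}d_k)$ for any class of logit rules;*
- *$\tilde{\mathcal O}(\kappa^2Bd_1)$ for any class of attention rules.*

*Moreover, $\dim_n(\mathcal P)\le nAB$ for every $\mathcal P$, and one may take $D'=\tilde{\mathcal O}\big(\binom mk(nA)^{k+1}\big)$.*

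### 5.2. Main Results

**Theorem 1.** *Suppose Assumptions 3.1–3.3 hold, and let $D\ge\max\{1,\dim_n(\Psi),\dim_n(\mathcal P)\}$. Algorithm 1 with $\ell=\lceil\sqrt{mT/D}\rceil$ satisfies*
$$\mathrm{CPR}(T)=\mathcal O\Big(L\sqrt{mDT\log(|\mathcal P||\Psi|T)\log T}\Big).$$

For any finite class of rules of order $k$, this is
$$\tilde{\mathcal O}\Big(L\sqrt{m\tbinom mkC^{k+1}(AB)^k\,T\log(|\mathcal P||\Psi|T)}\Big).$$
The dependence of the rules on the state enters only through $\log|\Psi|$.

**Theorem 2.** *Let the game be episodic, with known dynamics that satisfy Assumption 3.1 and ignore $b$. Let $\mu_1,\dots,\mu_T$ be arbitrary rules of a known order $k$ that ignore the opponent's past actions. The learner need not know $r$ or observe $b_t$.*

*(a) If the opponent is stationary, Algorithm 2 satisfies*
$$\mathrm{PR}(T)=\mathcal O(T\Lambda^{1/2})=\tilde{\mathcal O}\Big(\sqrt{(m+H)\tbinom mk(CA)^{k+1}\,T\log(|\Pi|T)}\Big).$$

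*(b) Without stationarity, Algorithm 3 satisfies*
$$\mathrm{PR}(T)=\mathcal O(T\Lambda^{1/3})=\tilde{\mathcal O}\Big(\big[(m+H)\tbinom mk(CA)^{k+1}\log(|\Pi|T)\big]^{1/3}T^{2/3}\Big).$$

Part (a) shows that, in this setting, the $\sqrt T$ rate does not require learning the opponent. The exponent in part (b) is optimal, because one state and $m=k=2$ already encode bandits with switching costs (Dekel et al., 2014). Some restriction on the dynamics is also needed in (b), since non-stationary opponents are exponentially hard in general tabular games (Nguyen-Tang & Arora, 2024, Theorem 2).

**Theorem 3.** *Let $1\le k\le m$, let $T\ge4m$, and let $N\ge4$ be a power of two. There is a known game with $H=C=1$, $A=3$ and $B=2$, and a class $\Pi$ of $N$ policies, with the following properties.*

*(a) There are $N$ stationary adaptive-play opponents with sample size $k$ such that every learner suffers, against one of them,*
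$$\mathrm{PR}(T)=\Omega\Big(\min\Big\{T,\sqrt{NT},\sqrt{\tbinom mkT}\Big\}\Big).$$

*(b) Suppose that the opponent instead draws its $k$ private samples from the learner's current policy. There are $N$ such opponents such that every learner suffers, against one of them,*
$$\mathrm{PR}(T)=\Omega(\min\{T,\sqrt{NT}\}).$$
*For $k=1$, these opponents are affine and 1-Lipschitz in the current policy, in the statewise $\ell_1$ norm.*

For fixed $k$, part (a) shows that the dependence on $m$ in Theorem 2(a) is optimal up to $\sqrt m$ and logarithms.

For the separation, take $k=1$ and $T\le N\le2T$. Policy-reading opponents force regret $\Omega(T)$, although both the policy class and the opponent class have log-cardinality $\mathcal O(\log T)$. The same rules applied to the last $m$ moves allow regret $\tilde{\mathcal O}(m\sqrt T)$.

### 5.3. Sketch Proof of the Main Theorems

Call a window law *covered* if each state's conditional law, given the earlier moves in the window, is at most $C\rho$. The upper bounds rest on the following lemma.

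**Lemma 5.2** (Pooling). *Let $P_1,\dots,P_\tau$ be covered laws, with $\tau\le T$. Let $\delta_1,\dots,\delta_\tau\in\mathcal D$ and $D\ge\max\{1,\dim_n(\mathcal D)\}$. Split $[\tau]$ into consecutive batches of length at most $\ell$, on each of which $\delta_t$ is constant. Write $i\prec t$ if $i$ lies in an earlier batch than $t$. For every $\theta>0$,*
$$\sum_tP_t(\delta_t)\le\frac2\theta\sum_t\sum_{i\prec t}P_i(\delta_t^2)+2\theta DJ+12\ell D.\tag{2}$$

**Step 1: Optimism.** In Theorem 1, regret reduces to the errors of the optimistic models on the windows that occur.

**Step 2: Past errors.** The law of a window, given the history just before it begins, is covered. The likelihood test bounds the squared errors under all such laws from earlier batches.

**Step 3: Pooling.** Inequality (2) converts these past errors into a bound on the current ones. In Theorem 2, it instead bounds the bias and variance of the weights (1). Full proofs are in the appendices.

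## 6. Conclusion and Discussion

When dynamics are coverable and the opponent remembers play, an Eluder argument needs to handle only $\tilde{\mathcal O}(mC)$ states. This permits opponents with unrestricted dependence on the state and, for known learner-controlled episodic dynamics, learning without an opponent model. Theorem 3(b) rules out the analogous guarantees for opponents that read the policy.

Several questions remain. We have not determined the optimal dependence on $L$ or closed the $\sqrt m$ gap. Theorem 1 is model-based, and a value-based version would be useful. Theorem 2 assumes known dynamics. Efficient implementations are open for all three algorithms.

## A. Full Proofs of the Main Theorems

### A.1. Proof of Theorem 1

Assume $m,D<T$, since otherwise the bound is trivial. Let $K=\lceil T/\ell\rceil$, let $M^*=(\mathbb P,\mu)$, and let $\mathcal F_t$ be generated by $x_1,\dots,x_t$. For $M=(\mathbb P',\mu')$, define
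$$\delta_M^1(y_t)=\mathrm{TV}(\mu'(\cdot|w_t),\mu(\cdot|w_t)),\qquad\delta_M^2(y_t)=\mathrm{TV}(\mathbb P'(\cdot|x_t),\mathbb P(\cdot|x_t)).$$
For $e\in\{1,2\}$ and $t$ in batch $j$, write $\delta_t^e=\delta_{M_j}^e$.

We use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $\exp(z)$ with probability at most $\exp(-z)$.

**Step 1: Optimism and error decomposition.** The likelihood ratio of each $M$ to $M^*$ is a nonnegative supermartingale. By a union bound, $M^*$ passes every likelihood test with probability at least $1-1/T$. On this event, recoverability and optimism give
$$V_T^{M^*}(w_1)\le\sum_j\max_wV_{\ell_j}^{M^*}(w)\le KL+\sum_jV_{\ell_j}^{M_j}(w_{t_j}).$$

Consider a step $t$ with $i$ steps left in batch $j$. The value $V_i^{M_j}(w_t)$ is the mean of $r(x_t)+V_{i-1}^{M_j}(w_{t+1})$ under $M_j$. This quantity ranges over an interval of length at most $L+1$, because $M_j$ is $L$-recoverable. Replace first the opponent rule and then the kernel by the true ones, and telescope over the batch. We obtain
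$$\mathrm{CPR}(T)\le1+KL+(L+1)\,\mathbb E\sum_{t=1}^T\big[\delta_t^1(y_t)+\delta_t^2(y_t)\big].\tag{3}$$

**Step 2: Errors on earlier batches.** For distributions $p,p'$ we have $\sum\sqrt{pp'}\le\exp(-\mathrm{TV}(p,p')^2/2)$. Applying this to the draws of $b_t$ and $s_{t+1}$ in turn shows that
$$\exp\Big(\frac12\sum_{t\le\tau}\Big[\log\frac{\mu'(b_t|w_t)\mathbb P'(s_{t+1}|x_t)}{\mu(b_t|w_t)\mathbb P(s_{t+1}|x_t)}+\delta_M^1(y_t)^2+\delta_M^2(y_t)^2\Big]\Big)$$
is a supermartingale in $\tau$. Also $\mathcal L_j(M_j)\ge\mathcal L_j(M^*)-\beta$. Hence, with probability at least $1-1/T$,
$$\sum_{t<t_j}\delta_{M_j}^e(y_t)^2\le3\beta\quad\text{for all }j,e.\tag{4}$$

Call a step $t$ of batch $j$ *mature* if $t\ge t_j+m+1$. For mature $t$, let $P_t$ be the law of $y_t$ given $\mathcal F_{t-m-1}$. By Assumption 3.1, $P_t$ is covered.

For a fixed $[0,1]$-valued function $g$, the bound $\exp(-g)\le1-g/2$ gives
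$$\mathbb E\big[\exp(P_t(g)/2-g(y_t))\,\big|\,\mathcal F_{t-m-1}\big]\le1.$$
Products of these terms over the mature steps in one residue class modulo $m+1$ thus form a supermartingale. Apply Ville's inequality with $z=3\beta$ to each residue class and each $g=(\delta_M^e)^2$. The total failure probability is at most $2|\mathcal M|(m+1)\exp(-3\beta)\le1/T$. Summing over residue classes and using (4), with probability at least $1-2/T$,
$$\sum_{\text{mature }t<t_j}P_t\big((\delta_{M_j}^e)^2\big)\le\lambda:=6(m+2)\beta\quad\text{for all }j,e.\tag{5}$$

**Step 3: Pooling.** At most $(m+1)K$ steps are not mature. For mature $t$, the function $\delta_t^e$ is $\mathcal F_{t-m-1}$-measurable, so $\mathbb E\,\delta_t^e(y_t)=\mathbb E\,P_t(\delta_t^e)$.

Lemma 5.2 holds for every sequence of covered laws and functions, so it applies to the realized sequence. On the event (5), taking $\theta=\sqrt{T\lambda/(DJ)}$ gives
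$$\sum_{\text{mature }t}P_t(\delta_t^e)\le4\sqrt{TDJ\lambda}+12\ell D.$$
The complementary event adds at most 2 in expectation. Substituting into (3),
$$\mathrm{CPR}(T)=\mathcal O\big(L\,[mK+\ell D+\sqrt{mDT\beta J}]\big).$$
Our choice of $\ell$ makes $mK+\ell D=\mathcal O(\sqrt{mDT})$. ∎

### A.2. Proof of Theorem 2

Assume $\Lambda\le2^{-8}$, since otherwise both bounds are trivial. Then $1\le\gamma\le T$ in both algorithms.

The mean reward given the window is $f_t^*(y)=\sum_b\mu_t(b|w)r(s,a,b)$, which belongs to $\mathcal G$. The laws $P_\pi^u$ and $P_\pi$ do not depend on the opponent. They are covered, because each conditional state law is a mixture of rows of $\mathbb P$.

**Part (a).** Here $f_t^*=f^*$. Let $v(\pi)=P_\pi(f^*)$. A run of $\pi$ of any length $i$, begun at the start of an episode, earns $iv(\pi)\pm\bar m$ in expectation.

Fix a phase. Apply Lemma 5.2 to the greedy sequence, with $\delta_t=|f_t|$, $\ell=1$ and $\theta=2$. The $\gamma$ greedy maxima sum to at most $16D'J$. They are nonincreasing, and the next maximum would be $\max_\pi\varepsilon_{P_\pi}$ over the survivors. Hence every survivor has
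$$\varepsilon_{P_\pi}\le16D'J/\gamma=\xi.$$

Given the earlier phases, the records are independent, since their windows lie in disjoint segments. By Lemma B.1, the terms $\omega_{P_\pi}(y)r$ are bounded by $2\gamma$ and have average second moment at most $4\gamma\xi$. Their average mean is within $\xi$ of $v(\pi)$. There are at least $33\gamma\Gamma/\xi$ records, so Bernstein's inequality gives
$$\Pr\big(|\hat v(\pi)-v(\pi)|>2\xi\big)\le2\exp(-3\Gamma).$$

With probability at least $1-1/T$, all estimates in all phases are therefore $2\xi$-accurate. On this event a maximizer of $v$ always survives, and every survivor of the phase is $8\xi$-optimal. Policies played during the phase are $16\xi$-optimal.

The phase has $\gamma$ runs and $\mathcal O(\gamma\bar m\Gamma/\xi)$ steps, so it costs $\mathcal O(\gamma\bar m\Gamma)=\mathcal O(T\Lambda/\xi)$. These costs sum to $\mathcal O(T\Lambda^{1/2})$. The final survivor is $16\Lambda^{1/2}$-optimal, which proves the bound.

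**Part (b).** Fix a batch, its distribution $q$ and its offset $u$. Write $f_\pi,\varepsilon_\pi$ for the quantities in (1) with $P=P_\pi^u$.

Draw $\pi_1,\dots,\pi_T$ independently from $q$. Apply Lemma 5.2 with $P_t=P_{\pi_t}^u$, $\delta_t=|f_{\pi_t}|$, batches of length one and $\theta=T/\gamma$. Taking expectations and dividing by $T$,
$$\mathbb E_qP_\pi^u(f_\pi)\le\gamma\,\mathbb E_qQ(f_\pi^2)+\frac{2D'J}\gamma+\frac{12D'}T.$$
Therefore $\mathbb E_q\varepsilon_\pi\le14\xi$.

Let $t$ be the recorded step. By Lemma B.1,
$$0\le\mathbb E\hat v(\pi)-P_\pi^u(f_t^*)\le2\varepsilon_\pi,\qquad|\hat v(\pi)|\le3\gamma,\qquad\mathbb E\hat v(\pi)^2\le10\gamma\varepsilon_\pi.$$
Index the $K=\lfloor T/\ell\rfloor$ full batches by $j$. The standard exponential-weights inequality, which follows from $\exp(z)\le1+z+z^2$ for $z\le1$, gives
$$\sum_j\big[\hat v_j(\pi)-\langle q_j,\hat v_j\rangle\big]\le3\gamma\log|\Pi|+\frac1{3\gamma}\sum_j\langle q_j,\hat v_j^2\rangle.$$
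Taking expectations, the regret on the recorded steps is at most $3\gamma\Gamma+84K\xi$.

At every offset $u>\bar m$, the window lies inside the batch. Thus $P_\pi^u(f_t^*)$ is also the expected reward at step $t$ of playing $\pi$ from step 1. Averaging over $u$ and charging each remaining step 1,
$$\mathrm{PR}(T)\le\ell(3\gamma\Gamma+84K\xi)+\bar mK+\ell.$$
Finally, $\ell\gamma\Gamma\le2T\Lambda/\xi^2=2\xi T$ and $\bar mK\le\xi T$, so the total is $\mathcal O(\xi T)$. ∎

### A.3. Proof of Theorem 3

We use the orthogonality of parities, as in statistical-query lower bounds (Blum et al., 1994).

States are independent and uniform on $\mathbb F_2^{\log_2N}$. Let $\mathscr A=\{-1,0,1\}$, $\mathscr B=\{0,1\}$ and $r=b$. The dummy moves have $a=0$. For $z\in\mathscr S$, let $\chi_z(s)=(-1)^{\langle z,s\rangle}$, and let $\Pi$ consist of the policies $a=\chi_z(s)$.

Given its $k$ samples, opponent $z$ plays 1 with probability $\frac12+\epsilon\prod_ia^i\chi_z(s^i)$, where $\epsilon\le\frac14$. Averaging over its private sampling, it plays 1 at step $t$ with probability $\frac12+\epsilon U_{z,t}$, where
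$$U_{z,t}=\binom mk^{-1}\sum_{|I|=k}\prod_{i\in I}a^i\chi_z(s^i)\ \text{ in (a)},\qquad U_{z,t}=\big(\mathbb E_{s,\,a\sim\pi_t(\cdot|s)}[a\chi_z(s)]\big)^k\ \text{ in (b)}.$$

Fix a learner and let $z$ be uniform. Let $\mathbb E_0$ refer to play against an opponent that flips fair coins. We claim that
$$\mathbb E_z\mathbb E_0U_{z,t}\le\tfrac12,\qquad\mathbb E_z\mathbb E_0U_{z,t}^2\le\sigma^2,\tag{6}$$
with $\sigma^2=\binom mk^{-1}+N^{-1}$ in (a) and $\sigma^2=N^{-1}$ in (b).

In (b), the second bound follows from Parseval's identity, and the first then follows from Cauchy–Schwarz.

In (a), terms containing a dummy move vanish. For a nonempty set $I$ of real moves, $\mathbb E_z\prod_{i\in I}\chi_z(s^i)$ is the indicator that these states sum to zero. This event has probability $1/N$. Since $|a^i|\le1$, the first bound follows. For the second, expand the square. The diagonal contributes at most $\binom mk^{-1}$, and the same observation applies to $I\triangle I'$ in each off-diagonal term.

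The KL divergence from a fair coin to a coin with mean $\frac12+\epsilon U$ is at most $4\epsilon^2U^2$. By the chain rule, Pinsker's inequality and (6), the average TV distance between the interaction with fair coins and the interaction with opponent $z$ is at most $\epsilon\sigma\sqrt{2T}$.

Choose $\epsilon=\min\{\frac14,1/(24\sigma\sqrt T)\}$. Since $|\sum_tU_{z,t}|\le T$, the mean of this sum against opponent $z$, averaged over $z$, is at most
$$\frac T2+2T\epsilon\sigma\sqrt{2T}\le\frac{5T}8.$$
The policy $\chi_z$ achieves $\sum_tU_{z,t}\ge T-m\ge3T/4$. Some opponent therefore forces regret at least $\epsilon T/8$, which gives both bounds.

For $k=1$ in (b), $U_{z,t}$ is linear in $\pi_t$. The responses to $\pi$ and $\pi'$ differ in $\ell_1$ by at most $2\epsilon\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. ∎

## B. Technical Lemmas

*Proof of Lemma 5.2.*

**Step 1: A common pool.** Draw an array $(\zeta_{i,l})_{0\le i\le m,\,l\ge1}$ of independent states from $\rho$. The first $n$ entries of each row form the pool.

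For each $t$, generate a window $\tilde y_t$ move by move, always using this same array. Let $p\le C\rho$ be the conditional law under $P_t$ of the $i$-th state, given the moves generated so far. Scan row $i$, accepting each entry $\zeta$ with probability $p(\zeta)/(C\rho(\zeta))$ using fresh coins, and keep the first accepted entry. Then draw the actions from their conditional law under $P_t$.

For fixed $t$, row $i$ is independent of the earlier moves of $\tilde y_t$. The accepted state therefore has law $p$, and so $\tilde y_t\sim P_t$. Each trial succeeds with probability $1/C$. Hence $\tilde y_t$ lies outside the pool with probability at most $(m+1)\exp(-n/C)\le1/T$. In expectation, at most one window lies outside.

**Step 2: Counting inside the pool.** Suppose that a sequence of windows in the pool satisfies $\delta_t(\tilde y_t)>\epsilon$ and $\sum_{i<t}\delta_t(\tilde y_i)^2\le W$ throughout, where $\epsilon\ge1/(2T)$. Then its length is at most
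$$(W/\epsilon^2+1)D.\tag{7}$$
To see this, keep $\lfloor W/\epsilon^2\rfloor+1$ lists. Append each $\tilde y_t$ to a list on which $\delta_t^2$ sums to at most $\epsilon^2$. Such a list exists by the pigeonhole principle. Every list is $\epsilon$-eluding, so it has length at most $D$.

**Step 3: Summing over scales.** Let $E_t=\sum_{i\prec t}\delta_t(\tilde y_i)^2$. For each $\epsilon\in\{2^{-1},\dots,2^{-J}\}$, consider the indices whose windows lie in the pool and satisfy $\epsilon<\delta_t(\tilde y_t)\le2\epsilon$.

If $E_t>\theta\epsilon$, then $\delta_t(\tilde y_t)\le2E_t/\theta$.

The remaining indices at this scale form a subsequence to which (7) applies with $W=\theta\epsilon+4\ell\epsilon^2$. Indeed, earlier batches contribute at most $\theta\epsilon$. Each earlier member from the same batch contributes at most $4\epsilon^2$, because the function is constant on the batch. The sum of $\delta_t(\tilde y_t)$ over this subsequence is thus at most
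$$2\epsilon(\theta/\epsilon+4\ell+1)D\le2\theta D+10\epsilon\ell D.$$

Terms of size at most $2^{-J}$ sum to at most 1. Adding up,
$$\sum_t\delta_t(\tilde y_t)\le\frac2\theta\sum_tE_t+2\theta DJ+10\ell D+1+\#\{t:\tilde y_t\text{ lies outside the pool}\}.$$
The functions $\delta_t$ do not depend on the array, so $\mathbb EE_t=\sum_{i\prec t}P_i(\delta_t^2)$. Taking expectations proves (2). ∎

**Lemma B.1.** *The quantities in (1) satisfy $0\le\varepsilon_P\le1$, $|\omega_P|\le2\gamma$, $Q(\omega_P^2)\le4\gamma\varepsilon_P$, and*
$$|P(f)-Q(\omega_Pf)|\le\varepsilon_P\quad\text{for all }f\in\mathcal G.$$

*Proof.* The set $\mathcal G$ is compact, convex and symmetric, and the first two claims are immediate. First-order optimality of $f_P$ gives, for every $f\in\mathcal G$,
$$P(f)-Q(\omega_Pf)\le P(f_P)-Q(\omega_Pf_P)=\varepsilon_P-\gamma Q(f_P^2).$$
Taking $f=0$ gives the third claim. Applying the inequality to $f$ and $-f$ gives the fourth. ∎

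**Lemma B.2.** *Let $\kappa\ge1$. Suppose that on each pool there are features $\phi(y)\in\mathbb R^d$ and, for each $\delta\in\mathcal D$, a seminorm with $\delta(y)\le\|\phi(y)\|_\delta\le\kappa\delta(y)$. Then $\dim_n(\mathcal D)=\mathcal O(\kappa^2d\log(\kappa dT))$.*

*Proof.* We may assume that the features span $\mathbb R^d$. Use a maximum-volume basis of features as coordinates (Awerbuch & Kleinberg, 2004). By Cramer's rule all feature coordinates lie in $[-1,1]$. Each basis vector has seminorm at most $\kappa$.

Take an $\epsilon$-eluding sequence of length $\tau$ in the pool, and write $\phi_t=\phi(y_t)$. By Hahn–Banach there is $u_t$ with $\langle u_t,\phi_t\rangle=\|\phi_t\|_{\delta_t}>\epsilon$ and $|\langle u_t,\cdot\rangle|\le\|\cdot\|_{\delta_t}$. In particular, $\|u_t\|_2^2\le\kappa^2d$.

Let $\Sigma_t=(\epsilon^2/d)I+\sum_{i<t}\phi_i\phi_i^\top$. Then $u_t^\top\Sigma_tu_t\le2\kappa^2\epsilon^2$, so Cauchy–Schwarz gives $\phi_t^\top\Sigma_t^{-1}\phi_t\ge1/(2\kappa^2)$. The determinant lemma and the trace bound now yield
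$$\Big(1+\frac1{2\kappa^2}\Big)^\tau\le\frac{\det\Sigma_{\tau+1}}{\det\Sigma_1}\le\Big(1+\frac{\tau d}{\epsilon^2}\Big)^d.$$
Thus $\tau\le3\kappa^2d\log(1+4\tau dT^2)$, which implies the claim. ∎

## C. Proofs of Supporting Lemmas in the Main Paper

*Proof of Lemma 3.1.* Choose a maximum-volume basis of the row space among the rows of $\mathbb P$. Every row is a combination of these $d$ rows with coefficients in $[-1,1]$, so it is at most their sum. Take $\rho$ to be their average. ∎

*Proof of Lemma 3.2.* Starting from $w'$, the learner privately simulates an optimal $i$-step run from $w$. First, both runs finish their current episodes.

For the next $\lceil m/H\rceil$ episodes, the learner copies the simulated actions. It draws each simulated state conditionally on having the same feature $c$ as the real state. This preserves the law of the simulation, because the two features have the same conditional law.

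At the end of these episodes, the two memories agree in everything that $\mu$ will use. The learner can therefore treat all further real moves as the continuation of the simulation. Each run has spent at most $m+2H$ steps by then, so the learner collects all but at most $m+2H$ of the simulated rewards. No randomized strategy beats $V_i^M(w')$, and hence $V_i^M(w')\ge V_i^M(w)-m-2H$. ∎

*Proof of Lemma 5.1.* On a pool, let $\phi(w)$ list the indicators of all possible values of $(s,x^I)$, for every $|I|=k$. Its dimension is at most $d_k$, and every function of order $k$ is linear in it. We apply Lemma B.2 in each case.

For rules of order $k$, write $\mu'-\mu^*=\Theta\phi$. The seminorm $\frac12\|\Theta\,\cdot\|_1$ works with $\kappa=1$.

For logit rules, write the difference of scores as $\Theta\phi$. Let $\Delta$ be its largest coordinate minus its smallest, which is a seminorm of $\phi$. We have $\mu'(b|w)\ge e^{-\Delta}\mu^*(b|w)$, so $\mathrm{TV}\le\Delta$. All probabilities are at least $e^{-R}/B$, so $\Delta\le2Be^R\,\mathrm{TV}$.

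For attention rules, let $\mathbf e_b$ be the point mass at $b$. Then
$$\Big(\frac1m\sum_i\alpha_i\Big)(\mu'-\mu^*)=\frac1m\sum_{i,b}\mu^*(b|w)\,\alpha_i\,(g_i-\mathbf e_b).$$
The right side is linear in $\phi(w)\otimes\mu^*(\cdot|w)$, which has dimension at most $Bd_1$. The prefactor on the left lies in $[1,\kappa]$, so half the $\ell_1$ norm of the right side is a suitable seminorm.

Functions in $\mathcal G$ are linear in at most $\binom mk(nA)^{k+1}$ indicators on each pool, which gives the bound on $D'$.

Finally, transition errors depend only on the last move. An eluding sequence cannot repeat that move, and it takes at most $nAB$ values on a pool. ∎
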